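# Monotone optimal trajectories without concavity: the exceptional discount rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider autonomous discounted control problems with one state variable and integrable payoffs, without assuming concavity or continuity. If the Lagrange function is Borel and strictly monotone in the velocity, then all optimal trajectories are monotone for all but countably many discount rates. If moreover velocities and payoffs are bounded, and the slope in the velocity is bounded away from zero, then at almost every rate a reversal of amplitude $a$ completed by a fixed time loses at least a constant times $a^3$. Capital accumulation problems show that both results are sharp: every countable set of rates occurs as the exceptional set, and the exponent 3 cannot be lowered.

---

When can an optimal path of a single state variable change direction? Hartl (1987) excluded this for autonomous problems with a unique solution. Other proofs use the costate equation (Askenazy & Le Van, 1999; Wagener, 2003) or, in a Ramsey model, Jensen's inequality (Akao et al., 2025). The most general results known to us are those of Jaakkola and Wagener (2026). Under compactness and semicontinuity hypotheses, they show that concavity of the Lagrange function in the velocity makes some maximiser monotone, provided one exists, and that strict concavity makes all maximisers monotone.

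This article determines how badly these conclusions can fail without concavity. We consider Lagrange functions that are strictly monotone in the velocity, as they are when investment displaces valued consumption, and we let the discount rate vary. The first theorem says that failure is confined to countably many rates. The second gives a lower bound for the loss caused by a reversal, and bounds the set of rates at which reversals are cheaper. It does not require maximisers to exist, which matters because non-concave problems often have none. The third theorem shows by examples that these bounds are exact. The results complement those of Jaakkola and Wagener, which hold at every rate and need no monotonicity in the velocity.

Cutting and repeating cycles is Hartl's idea; the abstract formulation that we use, and the infinite repetition of a cycle, are taken from Jaakkola and Wagener. That a value function has a kink where two maximisers respond differently to a parameter is a standard envelope argument (Danskin, 1967; Milgrom & Segal, 2002). The examples are solved by the most rapid approach method of Spence and Starrett (1975). Our contribution is to show that, on the line, a single cycle forces the value to bend as a function of the discount rate, and to measure by how much.

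## 1 Context

Let $\mathcal X$ be a non-empty set of locally absolutely continuous functions $x:[0,\infty)\to\mathbb R$, called *trajectories*, and let $L:\mathbb R^2\to\mathbb R\cup\{-\infty\}$ be a Borel function. Neither depends on the discount rate $r>0$. We write
$$
J_r(x)=\int_0^\infty L(x(t),\dot x(t))\,e^{-rt}\,dt,\qquad F(r)=\sup_{x\in\mathcal X}J_r(x).
$$
We call $L(x(t),\dot x(t))$ the *payoff flow* and $F(r)-J_r(x)$ the *loss* of $x$.

A *cycle* of $x$ is its restriction to an interval $[t_1,t_2]$ with $x(t_1)=x(t_2)$. The *amplitude* of a cycle is the length of its range. A trajectory is monotone if and only if all its cycles have amplitude zero.

**Assumption 1.**

*(i) For every $x\in\mathcal X$ and every $r>0$, the function $L(x(t),\dot x(t))e^{-rt}$ is integrable.*

*(ii) If $x\in\mathcal X$, $t_1\le t_2$ and $x(t_1)=x(t_2)$, then $\mathcal X$ contains the function obtained from $x$ by skipping the interval $[t_1,t_2]$, and the function obtained by running through it twice.*

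These are conditions (iii) and (v) of Jaakkola and Wagener's Assumption 1, the former imposed at every rate. Condition (ii) holds for the solutions of any autonomous differential inclusion.

**Theorem 1.** *Under Assumption 1 there is a countable set $N\subset(0,\infty)$ such that, for $r\notin N$, the payoff flow is almost everywhere constant on each cycle of each maximiser of $J_r$.*

*If moreover $L(\xi,v)\ne L(\xi,w)$ whenever $v>0>w$ and both values are finite, then for $r\notin N$ every maximiser of $J_r$ is monotone.*

The additional condition holds if $L$ is strictly monotone in $v$. It cannot simply be omitted, as $L\equiv0$ shows. For the lower bound we need a quantitative version of it.

**Assumption 2.** *There are constants $B,C,\kappa>0$ such that:*

*(i) every trajectory is Lipschitz with constant $C$;*

*(ii) the payoff flow of every trajectory lies in $[0,B]$ almost everywhere;*

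*(iii) for every $\xi$, the function $v\mapsto L(\xi,v)+\kappa v$ is non-increasing.*

Any bounded flow can be made non-negative by adding a constant to $L$. The case in which $L$ increases in $v$ is covered by reflecting the state space.

For $p>0$, we say that *reversals cost at least order $p$* at the rate $r$ if for every $T>0$ there is $k>0$ such that
$$
F(r)-J_r(x)\ge k\,a^p
$$
whenever $x\in\mathcal X$ has a cycle of amplitude $a$ within the time interval $[0,T]$. Let $E_p$ be the set of rates at which this fails, and let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $x\in\mathcal X$ has a cycle of amplitude $a>0$ within $[0,T]$, then for all $0<\eta<r$*
$$
F(r)-J_r(x)\ \ge\ \frac{a\,e^{-2rT}}{18\,C}\Big(\frac{\kappa}{3}e^{-2rT}a\eta-r\big[F(r+\eta)-2F(r)+F(r-\eta)\big]\Big).\tag{1}
$$

*(ii) For every $p\ge3$ we have $\mathcal H^{1/(p-2)}(E_p)=0$. In particular, reversals cost at least order 3 at Lebesgue almost every rate.*

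At almost every rate, therefore, a trajectory with loss $\varepsilon$ can only make reversals of size $O(\varepsilon^{1/3})$ before a given time.

As an illustration, take the capital accumulation problem with consumption $q$, payoff flow $u(q)$ and, normalising the depreciation rate to one, constraints
$$
\dot x=f(x)-x-q,\qquad 0\le q\le f(x),\qquad x(0)=x_0\ge0.\tag{2}
$$
Here $L(\xi,v)=u(f(\xi)-\xi-v)$. Theorem 1 applies for every bounded Borel function $f\geq0$ and every strictly increasing $u:\mathbb R\to\mathbb R$. Theorem 2 applies if also $u(q)-\kappa q$ is non-decreasing. This model already contains the extreme cases.

**Theorem 3.** *For each of the following statements there is a problem with constraints (2) that satisfies Assumptions 1 and 2, has a maximiser for every $r>0$, and makes the statement true.*

*(i) For a prescribed countable set $R\subset(0,\infty)$, a non-monotone maximiser exists if and only if $r\in R$.*

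*(ii) For a prescribed countable set $R\subset(0,\infty)$, no maximiser is monotone if $r\in R$, while the maximiser is unique and monotone if $r\notin R$.*

*(iii) $E_p=(0,\infty)$ for all $p<3$.*

*(iv) For a prescribed $p\ge3$ and a prescribed set $E\subset(0,\infty)$ with $\mathcal H^{1/(p-2)}(E)=0$, we have $E\subset E_p$.*

*In all cases $f$ is continuous, bounded and concave. In (i), (iii) and (iv) the utility is $u(q)=q$. In (ii) it is a Borel function of both $x$ and $q$.*

The problems in (i), (iii) and (iv) satisfy all of Jaakkola and Wagener's Assumption 1. So, for Lagrange functions that are strictly monotone in the velocity, the conclusion of their second theorem can fail without strict concavity on any countable set of rates, and on no uncountable set. By (ii), the same is true of their first theorem if concavity and semicontinuity are both dropped. Part (iv) and Theorem 2 show that the sets of rates that can be contained in $E_p$, for $p\geq 3$, are exactly the $\mathcal H^{1/(p-2)}$-null sets.

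## 2 The value function of a cycle

A *section* of a function is its restriction to a closed time interval, shifted to start at time 0. We write $|\gamma|$ for the duration of a section $\gamma$, and $J_r(\gamma)$ for its discounted payoff. If $\gamma_2$ starts at the state where $\gamma_1$ ends, their concatenation $\gamma_1\cdot\gamma_2$ satisfies
$$
J_r(\gamma_1\cdot\gamma_2)=J_r(\gamma_1)+e^{-r|\gamma_1|}J_r(\gamma_2).
$$

For a path $y$ of infinite duration, let $W_y(t)=J_r(y|_{[t,\infty)})$ be its continuation value. If the flow of $y$ is integrable at all positive rates, Fubini's theorem gives
$$
\partial_rJ_r(y)=-\int_0^\infty t\,L(y,\dot y)\,e^{-rt}\,dt=-\int_0^\infty e^{-rt}\,W_y(t)\,dt.\tag{3}
$$

For the rest of this section, let Assumption 1 hold and fix a trajectory
$$
x=s_0\cdot c\cdot s_\infty ,
$$
where $c$ is a cycle with range $I=[\alpha,\beta]$, $\alpha<\beta$. Put $t_0=|s_0|$ and $\theta=|c|$, and let $T\ge t_0+\theta$.

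A *route* is a finite concatenation of sections of $c$, possibly of duration zero. Any two distinct states $\xi,\zeta\in I$ are joined by a special route. Follow $c\cdot c$ from a visit to $\xi$ in the first copy of $c$ until it first reaches $\zeta$, and keep only the part after the last visit to $\xi$. We call the result a *passage* from $\xi$ to $\zeta$. It lies strictly between $\xi$ and $\zeta$ at all interior times. It consists of at most two non-overlapping sections of $c$, so its duration is at most $\theta$.

**Lemma 1.** *If $\gamma$ is a route from $c(0)$ to $c(0)$, then $s_0\cdot\gamma\cdot s_\infty\in\mathcal X$.*

*Proof.* Let $\gamma=\gamma_1\cdots\gamma_n$, where $c=\lambda_i\cdot\gamma_i\cdot\mu_i$ for each $i$. Repeating $c$ until it occurs $n$ times gives the trajectory
$$
s_0\cdot\lambda_1\cdot\gamma_1\cdot(\mu_1\cdot\lambda_2)\cdot\gamma_2\cdots(\mu_{n-1}\cdot\lambda_n)\cdot\gamma_n\cdot\mu_n\cdot s_\infty .
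$$
The sections $\lambda_1$, $\mu_i\cdot\lambda_{i+1}$ and $\mu_n$ are cycles. Skip them one after another. □

Fix a rate $r$ with $F(r)<\infty$. Put $\varepsilon=F(r)-J_r(x)$ and $G=e^{rT}\varepsilon$. For $\xi\in I$ and $0\le t\le\theta$, define
$$
V(\xi)=\sup\{J_r(\gamma\cdot s_\infty):\gamma\text{ is a route from }\xi\text{ to }c(0)\},
$$
$$
Y(t)=J_r(s_0\cdot c|_{[0,t]})+e^{-r(t_0+t)}V(c(t)).
$$

**Lemma 2.** *The function $V$ is finite and continuous, and $F(r)-\varepsilon\le Y\le F(r)$. There is a non-negative measure $g$ on $[0,\theta]$, without atoms and of mass at most $G$, such that*
$$
dV(c(t))=\big[rV(c(t))-L(c(t),\dot c(t))\big]\,dt-dg(t).\tag{4}
$$

*Proof.* Lemma 1 gives $Y(t)\le F(r)$. Choosing $\gamma=c|_{[t,\theta]}$ in the definition of $V(c(t))$ gives $Y(t)\ge J_r(x)$. In particular $V$ is finite. For every route $\gamma$ from $\xi$ to $\zeta$, the definition of $V$ implies
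$$
V(\xi)\ge J_r(\gamma)+e^{-r|\gamma|}V(\zeta).\tag{5}
$$
Hence $Y$ is non-increasing.

Let $\xi<\beta$ and let $\zeta\downarrow\xi$. A fixed passage from $\xi$ to $\beta$ exceeds $\xi$ at all positive times, so the time at which it first reaches $\zeta$ tends to 0. Likewise, the last visit to $\zeta$ of a fixed passage from $\beta$ to $\xi$ tends to the end time of that passage. We obtain routes from $\xi$ to $\zeta$ and from $\zeta$ to $\xi$ whose durations tend to 0. By integrability, so do their payoffs. Applying (5) to both routes shows that $V(\zeta)\to V(\xi)$. Continuity from the left is proved in the same way.

Thus $Y$ is continuous. The measure $dg=-e^{r(t_0+t)}\,dY$ is non-negative, has no atoms, and has mass at most $e^{rT}\varepsilon$. Solving the definition of $Y$ for $V(c(t))$ and applying the product rule gives (4). □

Any finite or infinite concatenation $z$ of sections of $c$ inherits a measure $g_z$ from $g$, section by section, and (4) holds along $z$ with this measure. For a passage, the mass of $g_z$ is at most $G$.

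## 3 Cycles with varying payoff are optimal at only countably many rates

*Proof of Theorem 1.* Let $N$ be the set of rates $r$ at which there are two maximisers $y,z$ with $\partial_rJ_r(y)\ne\partial_rJ_r(z)$.

**Lemma 3.** *The set $N$ is countable.*

*Proof.* For positive integers $j,n$, let $\mathcal X_{j,n}$ consist of the trajectories $y$ with
$$
\int_0^\infty|L(y,\dot y)|\,e^{-t/j}\,dt\le n .
$$
When this set is non-empty, let $F_{j,n}(r)$ be the supremum of $J_r$ over it. Since $t^2e^{-t/j}\le j^2$, we have $|\partial_r^2J_r(y)|\le j^2n$ for $y\in\mathcal X_{j,n}$ and $r>2/j$. So $F_{j,n}(r)+j^2nr^2/2$ is finite and convex on $(2/j,\infty)$, and $F_{j,n}$ is differentiable there outside a countable set.

Let $r\in N$, with maximisers $y$ and $z$ as above. Choose $j>2/r$, and then $n$ with $y,z\in\mathcal X_{j,n}$. The graphs of $r'\mapsto J_{r'}(y)$ and $r'\mapsto J_{r'}(z)$ touch that of $F_{j,n}$ from below at $r$, with different slopes. Hence $F_{j,n}$ is not differentiable at $r$. There are only countably many pairs $(j,n)$. □

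Take $r\notin N$ and a maximiser $x=s_0\cdot c\cdot s_\infty$. On a constant cycle the flow is constant, so we may assume that $c$ has positive amplitude.

Apply Lemma 2 with $\varepsilon=0$. Then $g=0$, so (5) is an equality for every route. From $Y(\theta)=J_r(x)$ we get $V(c(0))=J_r(s_\infty)$. Consequently
$$
J_r(\gamma\cdot s_\infty)=V(\xi)\quad\text{for every route }\gamma\text{ from }\xi\text{ to }c(0).\tag{6}
$$
As $Y(0)=F(r)$, all trajectories provided by Lemma 1 are maximisers.

With $\gamma$ as in (6), set
$$
K(\xi)=-\partial_rJ_r(\gamma\cdot s_\infty).
$$
This does not depend on the choice of $\gamma$. Indeed, fix a route $\pi$ from $c(0)$ to $\xi$ and put $\tau=t_0+|\pi|$. Then
$$
\partial_rJ_r(s_0\cdot\pi\cdot\gamma\cdot s_\infty)=\partial_rJ_r(s_0\cdot\pi)+e^{-r\tau}\big[\partial_rJ_r(\gamma\cdot s_\infty)-\tau V(\xi)\big],
$$
and the left side is the same for all $\gamma$, because $r\notin N$.

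Choosing $\gamma=c|_{[t,\theta]}$ and using (3) and (6), we find
$$
K(c(t))=\int_t^\theta e^{-r(t'-t)}V(c(t'))\,dt'+e^{-r(\theta-t)}K(c(\theta)).
$$
Hence $K\circ c$ is continuously differentiable, with
$$
\frac{d}{dt}K(c(t))=h(c(t)),\qquad h=rK-V.\tag{7}
$$
As $c$ maps the compact interval $[0,\theta]$ continuously onto $I$, continuity of $K\circ c$ implies that $K$, and hence $h$, is continuous on $I$.

Suppose that $h$ does not vanish identically. Then it has a strict sign on some interval $[\xi,\zeta]\subset I$ with $\xi<\zeta$. Integrating (7) along a passage from $\xi$ to $\zeta$ shows that $K(\zeta)-K(\xi)$ has this sign. Integrating along a passage from $\zeta$ to $\xi$ shows that $K(\xi)-K(\zeta)$ has it too, which is impossible.

So $h=0$. By (7) the function $K$ is constant, and so is $V=rK$. Equation (4) now says that the flow on $c$ equals the constant $A=rV$ almost everywhere. This proves the first assertion.

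For the second assertion, let $Z\subset[0,\theta]$ be the set of times at which $\dot c$ does not exist, or $\dot c=0$, or the flow differs from $A$. Since $c$ is absolutely continuous, the Lebesgue measure of $c(Z)$ is at most $\int_Z|\dot c|\,dt=0$. Choose $\xi\in(\alpha,\beta)\setminus c(Z)$ with $\xi\ne c(0)$.

A passage from $\alpha$ to $\beta$ first reaches $\xi$ with a velocity $v>0$. A passage from $\beta$ to $\alpha$ first reaches it with a velocity $w<0$. Then $L(\xi,v)=A=L(\xi,w)$, which the additional condition excludes. Under that condition, $x$ therefore has no cycle of positive amplitude. □

*Remark.* For an autonomous differential inclusion, one countable set serves all initial states. Suppose that for each $\xi$ the set $\mathcal X(\xi)$ of solutions starting at $\xi$ is empty or satisfies Assumption 1. If $s_0\cdot c\cdot s_\infty$ is a maximiser and $c$ is not constant, then $s_0\cdot c\cdot c\cdot s_\infty$ is a maximiser, as shown above. The first copy of $c$ visits a rational state $\xi$. The tail from that visit is a maximiser in $\mathcal X(\xi)$, and it contains the cycle $c$. It therefore suffices to take the union of the sets $N$ over rational initial states.

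## 4 Reversals are costly at almost every rate

*Proof of Theorem 2.* The idea is to build two nearly optimal paths from the given cycle. One stays in the lowest third of its range and the other moves to the highest third. The second path postpones payoff, so the two respond differently to a change in $r$.

By Assumption 2(ii), the function $r\mapsto J_r(y)$ is convex and bounded by $B/r$ for every $y\in\mathcal X$. Hence $F$ is finite and convex. We use the notation of Section 2 for the given trajectory and cycle, so that $a=\beta-\alpha$. Note that $2a\le C\theta\le CT$.

**Lemma 4.** *If $\alpha\le\xi\le\zeta\le\beta$, then $V(\zeta)-V(\xi)\ge\kappa(\zeta-\xi)-G$.*

*Proof.* We may assume that $\xi<\zeta$. Put
$$
U(\omega)=V(\omega)-\kappa\omega,\qquad H(\omega,v)=rV(\omega)-L(\omega,v)-\kappa v .
$$
The function $H$ is non-decreasing in $v$. By (4), along any route $\gamma$,
$$
dU(\gamma(t))=H(\gamma(t),\dot\gamma(t))\,dt-dg_\gamma(t).\tag{8}
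$$
Split $[\xi,\zeta]$ into the Borel sets $P=\{\omega:H(\omega,0)\ge0\}$ and $Q=\{\omega:H(\omega,0)<0\}$.

Let $\gamma$ be a passage from $\xi$ to $\zeta$, and let $\nu$ be the finite signed measure (8). Let $S$ be the closed set of times at which $\gamma$ equals its running maximum. The complement of $S$ is a countable union of disjoint open intervals. Each of them has $\nu$-measure zero, since $\gamma$ takes equal values at its end points.

If $\tau(\omega)$ is the first time at which $\gamma$ reaches $\omega$, then $\tau(\omega)\in S$ and
$$
\{t\in S:\gamma(t)<\omega\}=S\cap[0,\tau(\omega)).
$$
The image $\mu$ of $\nu|_S$ under $\gamma$ therefore satisfies
$$
\mu([\xi,\omega))=\nu([0,\tau(\omega)))=U(\omega)-U(\xi).
$$
Also $\mu(\{\zeta\})=0$, because $\gamma$ reaches $\zeta$ only at its end time. So $\mu$ is the Stieltjes measure of the continuous function $U$ on $[\xi,\zeta]$.

Almost everywhere on $S$ we have $\dot\gamma\ge0$, and hence $H(\gamma,\dot\gamma)\ge0$ whenever $\gamma\in P$. Equation (8) gives $\mu(P)\ge-G$.

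Repeat this construction with a passage from $\zeta$ to $\xi$ and its running minimum. The image measure is now $-\mu$. At almost all times at which the running minimum is attained, the velocity is non-positive, so $H<0$ whenever the state is in $Q$. Equation (8) gives $-\mu(Q)\le0$. Altogether,
$$
U(\zeta)-U(\xi)=\mu(P)+\mu(Q)\ge-G .\qquad\square
$$

Set $\xi_-=\alpha+a/3$ and $\xi_+=\beta-a/3$. Let $c_-$ consist of a passage from $\xi_-$ to $\alpha$ followed by a passage back. Let $c_+$ consist of a passage from $\xi_+$ to $\beta$ followed by a passage back. Each of these cycles lasts at least $2a/(3C)$ and carries $g$-mass at most $2G$. With $\gamma_0$ a passage from $\xi_-$ to $\xi_+$, define
$$
z_-=c_-\cdot c_-\cdot c_-\cdots,\qquad z_+=\gamma_0\cdot c_+\cdot c_+\cdots .
$$

Multiplying (4) by the discount factor and integrating along $z=z_\pm$ gives
$$
W_z(t)=V(z(t))-\int_t^\infty e^{-r(t'-t)}\,dg_z(t').
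$$
Summing over the periods, we obtain
$$
V(z(t))-\delta\le W_z(t)\le V(z(t)),\qquad\text{where }\ \delta=\frac{3G}{1-e^{-2ra/(3C)}}.\tag{9}
$$
We have $\varepsilon\le G\le\delta/3$. The inequality $1/(1-e^{-b})\le e^b/b$, with $b=2ra/(3C)\le rT/3$, gives
$$
4\delta\le\frac{18\,C\,e^{2rT}}{ra}\,\varepsilon.\tag{10}
$$

Let $\pi$ be an initial section of $c$ that ends at $\xi_-$. Put $t_1=t_0+|\pi|\le T$ and
$$
y_\pm=s_0\cdot\pi\cdot z_\pm .
$$
These paths need not belong to $\mathcal X$. However, we may follow them for any finite number of periods, return to $c(0)$ by a route, and continue with $s_\infty$. By Lemma 1 this produces trajectories, and since flows are bounded their values converge to that of $y_\pm$ at every rate. Thus
$$
J_{r'}(y_\pm)\le F(r')\quad\text{for all }r'>0.\tag{11}
$$
At the rate $r$, inequality (9) and Lemma 2 give
$$
J_r(y_\pm)\ge Y(|\pi|)-\delta\ge F(r)-\tfrac43\delta.\tag{12}
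$$

For $t\ge t_1$ we have $y_-(t)\le\xi_-\le y_+(t)$. By (9) and Lemma 4,
$$
W_{y_+}(t)-W_{y_-}(t)\ge\kappa\,\big(y_+(t)-y_-(t)\big)-\tfrac43\delta.\tag{13}
$$
For $t<t_1$ the two paths coincide, and the left side of (13) is its value at $t_1$ multiplied by $e^{-r(t_1-t)}$. So (13) holds for all $t\ge0$.

For $t\ge2T$ the passage $\gamma_0$ has been completed, and $y_+(t)-y_-(t)\ge a/3$. Equation (3) now yields
$$
\partial_rJ_r(y_-)-\partial_rJ_r(y_+)\ge\frac{\kappa a\,e^{-2rT}}{3r}-\frac{4\delta}{3r}.\tag{14}
$$

The values of $y_\pm$ are convex functions of the rate. By (11), therefore,
$$
F(r+\eta)\ge J_r(y_-)+\eta\,\partial_rJ_r(y_-),\qquad F(r-\eta)\ge J_r(y_+)-\eta\,\partial_rJ_r(y_+).
$$
Adding these inequalities and using (12), (14) and $\eta<r$, we find
$$
F(r+\eta)-2F(r)+F(r-\eta)\ge\frac{\kappa a\eta\,e^{-2rT}}{3r}-4\delta .
$$
Together with (10), this is (1).

We turn to part (ii). Put $d=1/(p-2)\in(0,1]$. The distributional second derivative of $F$ is a locally finite non-negative measure $m_F$ on $(0,\infty)$, and
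$$
F(r+\eta)-2F(r)+F(r-\eta)=\int(\eta-|r'-r|)^+\,dm_F(r')\le\eta\,m_F([r-\eta,r+\eta]).
$$
Let $D$ be the set of rates $r$ at which
$$
\limsup_{\eta\downarrow0}\ \eta^{-d}\,m_F([r-\eta,r+\eta])=\infty .
$$

Fix $r\notin D$ and $T>0$. There is $M>0$ such that $m_F([r-\eta,r+\eta])\le M\eta^d$ for all $0<\eta\le r/2$. For a cycle of amplitude $a>0$ within $[0,T]$, choose
$$
\eta=\Big(\frac{\kappa\,e^{-2rT}a}{6rM}\Big)^{1/d}.
$$
Since $a\le CT/2$, we can enlarge $M$, independently of the cycle, so that $\eta\le r/2$. Then (1) gives
$$
F(r)-J_r(x)\ge\frac{\kappa\,e^{-4rT}}{108\,C}\,a^2\eta=k\,a^p,
$$
with $k>0$ independent of $x$ and $a$. Hence $E_p\subset D$.

A standard covering argument shows that $\mathcal H^d(D)=0$. Fix $0<r_1<r_2$, a number $M'>0$, and $0<\eta_0<r_1/2$. Every point of $D\cap[r_1,r_2]$ is the centre of a closed interval of some radius $\eta<\eta_0$ and of $m_F$-mass at least $M'\eta^d$. By the basic covering theorem (Mattila, 1995, Theorem 2.1), countably many disjoint intervals from this family, with radii $\eta_i$, cover $D\cap[r_1,r_2]$ after fivefold enlargement. The lengths of the enlarged intervals satisfy
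$$
\sum_i(10\eta_i)^d\le\frac{10^d}{M'}\,m_F([r_1/2,\,2r_2]).
$$
Let $\eta_0\to0$ and then $M'\to\infty$. □

## 5 The bounds are attained in capital accumulation problems

*Proof of Theorem 3.* We construct a production function whose net marginal product has a prescribed distribution.

Let $m$ be a probability measure on $(0,\infty)$ that has finite mean and gives positive mass to every non-degenerate interval. Define
$$
\rho(\xi)=\inf\{s>0:m((s,\infty))\le\xi\},\qquad0<\xi<1 .
$$
This function is positive and non-increasing, and its distribution under Lebesgue measure is $m$. Put
$$
f(\xi)=\xi+\int_0^\xi\rho(\omega)\,d\omega\quad(0\le\xi\le1),\qquad f(\xi)=f(1)\quad(\xi\ge1),
$$
and $f(\xi)=0$ for $\xi<0$. On $[0,\infty)$ the function $f$ is continuous, bounded and concave. Write $\varphi(\xi)=f(\xi)-\xi$.

Take $x_0=1$ and $u(q)=q$ in (2). Then
$$
\mathcal X=\{x:x(0)=1,\ -x\le\dot x\le\varphi(x)\text{ a.e.}\},\qquad L(\xi,v)=\varphi(\xi)-v .
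$$
Every trajectory satisfies $e^{-t}\le x(t)\le f(1)$. Assumptions 1 and 2 hold with $B=C=f(1)$ and $\kappa=1$.

Integration by parts gives
$$
J_r(x)=1+\int_0^\infty\psi_r(x(t))\,e^{-rt}\,dt,\qquad\psi_r(\xi)=\varphi(\xi)-r\xi.\tag{15}
$$
The function $\psi_r$ is concave on $[0,\infty)$, with derivative $\rho-r$ almost everywhere on $(0,1)$. It attains its maximum exactly on
$$
I_r=[\alpha_r,\beta_r]=\big[m((r,\infty)),\,m([r,\infty))\big]\subset(0,1).
$$
This interval has length $m(\{r\})$. The intervals belonging to different rates are disjoint, because $m$ charges every non-degenerate interval.

Put $t_r=-\log\beta_r$. The trajectory $x_r(t)=\max\{e^{-t},\beta_r\}$ maximises the integrand of (15) at every time, subject to $x(t)\ge e^{-t}$. It follows that the maximisers are exactly the trajectories with
$$
x(t)=e^{-t}\ \text{ for }t\le t_r,\qquad x(t)\in I_r\ \text{ for }t\ge t_r.\tag{16}
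$$

Finally, put $\sigma_r=\min\{\alpha_r/2,\ \varphi(\alpha_r/2)\}>0$. As $\varphi$ increases on $[0,1]$, all velocities in $[-\sigma_r,\sigma_r]$ are admissible at every state in $[\alpha_r/2,1]$.

*Part (i).* Enumerate $R=\{r_1,r_2,\dots\}$. Add to $e^{-s}\,ds$ an atom of mass $2^{-n}/(1+r_n)$ at each $r_n$, and normalise to obtain $m$. If $r\notin R$, then $I_r$ is a point, and $x_r$ is the only maximiser. If $r\in R$, then (16) allows trajectories that move back and forth in $I_r$.

*Part (ii).* Keep the same $m$. Let $\chi$ be the indicator function of $\bigcup_{r\in R}I_r$, and replace the utility by
$$
\tilde u(\xi,q)=q-\frac{\chi(\xi)}{2f(1)}\,\big(q\,(f(\xi)-q)\big)^+ .
$$
This Borel function has slope at least $1/2$ in $q$, and it lies between 0 and $q$ for $0\le q\le f(\xi)$. So Assumptions 1 and 2 hold with $\kappa=1/2$. For admissible $q$, the equality $\tilde u(\xi,q)=q$ holds if and only if $\chi(\xi)=0$, $q=0$ or $q=f(\xi)$.

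If $r\notin R$, then $\chi(\beta_r)=0$. The trajectory $x_r$ has $q=f(x)$ until it comes to rest at $\beta_r$, so its value is unchanged. No other value has increased, and $x_r$ remains the unique maximiser.

If $r\in R$, follow $x_r$ until time $t_r$. Then move back and forth between the end points of $I_r$, alternating $q=f(x)$ and $q=0$. This trajectory satisfies (16) and its value is unchanged, so $F(r)$ is unchanged and is attained. Every maximiser must therefore satisfy (16), with $q\in\{0,f(x)\}$ almost everywhere after $t_r$. From then on it stays in a bounded interval while $|\dot x|\ge\sigma_r$ almost everywhere. No monotone trajectory can do this.

For the last two parts we return to $u(q)=q$ and a general $m$.

**Lemma 5.** *Let $0<a\le\alpha_r/2$ and $\eta>0$, and suppose that $m([r-\eta,r+\eta])\ge2a$. Then some trajectory has a cycle of amplitude $a$ within $[0,t_r+2a/\sigma_r]$ and loss at most $2\eta a^2/\sigma_r$.*

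*Proof.* The interval $\big[m((r+\eta,\infty)),\,m([r-\eta,\infty))\big]\subset[0,1]$ contains $\beta_r$ and has length at least $2a$. On it, $|\psi_r'|\le\eta$ almost everywhere. It contains one of the intervals $[\beta_r-a,\beta_r]$ and $[\beta_r,\beta_r+a]$. That interval lies in $[\alpha_r/2,1]$, and on it $\psi_r\ge\psi_r(\beta_r)-\eta a$.

Follow $x_r$ until time $t_r$, cross this interval and return at speed $\sigma_r$, and then rest at $\beta_r$. The round trip takes time $2a/\sigma_r$, so (15) gives the bound. □

*Part (iii).* Take $dm=e^{-s}\,ds$, for which $f(\xi)=2\xi-\xi\log\xi$ on $(0,1]$. For $\eta\le r$ we have $m([r-\eta,r+\eta])\ge2\eta e^{-r}$. Apply Lemma 5 with $\eta=ae^r$. For all small $a$, there is a trajectory with a cycle of amplitude $a$ within $[0,t_r+1]$ and loss at most $2e^ra^3/\sigma_r$. Hence every $r$ belongs to $E_p$ when $p<3$.

*Part (iv).* Put $d=1/(p-2)$. For each $n\ge1$, cover $E\cap(0,n]$ by countably many intervals with lengths $l_{n,i}>0$ such that
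$$
\sum_il_{n,i}^{\,d}\le4^{-n}.
$$
We may assume that each interval contains a point $s_{n,i}\in E\cap(0,n]$. Add to $e^{-s}\,ds$ an atom of mass $n\,l_{n,i}^{\,d}$ at each $s_{n,i}$. The resulting measure has mass less than 2 and finite first moment. Normalise it to obtain $m$.

Let $r\in E$ and $n\ge r$, and let $\eta_n$ be the length of an interval of the $n$th cover that contains $r$. Then
$$
m([r-\eta_n,r+\eta_n])\ge2a_n,\qquad\text{where }\ a_n=\tfrac14\,n\,\eta_n^d\le n\,4^{-n-1}.
$$
For large $n$, Lemma 5 provides a trajectory with a cycle of amplitude $a_n$ within $[0,t_r+1]$ and loss at most
$$
\frac{2\eta_na_n^2}{\sigma_r}=\frac{2}{\sigma_r}\Big(\frac4n\Big)^{1/d}a_n^{\,p}.
$$
The coefficient of $a_n^p$ tends to 0, and so $r\in E_p$. □
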